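# A Short Proof of the Error Bound for Decentralized Reinforcement Learning with Partial History Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study teams of agents that share part of their histories and must learn to control a system with an unknown model. Arabneydi and Mahajan run a learning algorithm on a finite truncation of this problem and reset the system whenever it leaves the truncation. Their main theorem states that the limiting loss equals the truncation error and is at most $2L\beta^{\tau_N}/(1-\beta)$, where $\tau_N\ge N$ is the time for which an optimal strategy stays inside the truncation. We give a proof in two steps: Bayes' rule and one telescoping sum. The statement needs one correction. It holds in full, with the same constant and exponent, when the finite model counts the steps spent on resetting. If those steps are skipped, as in the published algorithm, an example shows that both the equality and the exponent $\tau_N$ can fail. For that algorithm, unchanged, the same sum gives the bound $2L\beta^N/(1-\beta)$, which is what its $\epsilon$-optimality guarantee requires.

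## 1. Introduction

### 1.1 Motivation

Agents with different information cannot simply run separate learning algorithms and expect a team-optimal result. Arabneydi and Mahajan [1] addressed this with the common information approach of Nayyar, Mahajan and Teneketzis [2]. Their argument passes from the team to a coordinated system, then to a dynamic program on beliefs, then to a countable Markov decision process (MDP), and finally to a finite one. The last two links, Lemma 2 and Theorem 2 of [1], are stated there without proof. We know of no complete proof elsewhere, although we have not been able to consult the related thesis [3].

Earlier approximation methods fall into two groups. The first keeps a finite part of the state space exact and changes the rest. It includes the truncations of Fox [4] and Whitt [5], the known-state MDPs of Kearns and Singh [6], and the average-cost embedding of Leizarowitz and Shwartz [7]. The closest estimate to ours is Theorem 1 of Kidambi et al. [8]. It bounds the error by a discounted exit time, for an MDP in which every exit leads to a worst-case absorbing state. The second group compresses the entire history into an approximate information state [9], [10]. Its bounds depend on one-step prediction errors.

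Sections 1.3 and 1.4 give the model and the statement to be proved, and Sections 1.5 and 1.6 explain the obstacle and our results. Section 2 collects background. The proof is in Section 3. Section 4 concerns implementation, and Section 5 contains the counterexample.

### 1.2 Notation

Superscripts index agents, and bold letters denote tuples over all agents. We write $Z_{1:t}$ for $(Z_1,\dots,Z_t)$. Relations between random variables hold almost surely. A term with the factor $\beta^\infty$ is zero.

### 1.3 System Model

The model is that of [1]. There are $n$ agents, and all system variables take finitely many values. The state and the observations satisfy

$$X_{t+1}=f(X_t,\mathbf U_t,W^s_t),\qquad \mathbf Y_t=h(X_t,\mathbf U_{t-1},W^o_t).$$

The two noise sequences are i.i.d., and independent of each other and of $X_1$. Under a strategy $g$, agent $i$ plays $U^i_t=g^i_t(I^i_t)$, where $I^i_t$ is its information. Put $\ell_t=\ell(X_t,\mathbf U_t)$, with $|\ell|\le L$. For $\beta\in(0,1)$ define

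$$J(g)=\mathbb E^g\sum_{t\ge1}\beta^{t-1}\ell_t,\qquad J^*=\inf_g J(g),\qquad K=\frac{L}{1-\beta}.$$

### 1.4 Problem Formulation

The construction of [1], recalled in Section 3.2, produces a countable MDP $\Delta$ and a finite truncation $\Delta_N$. Their optimal costs are $\tilde J^*$ and $\tilde J_N^*$. A learning algorithm outputs stationary strategies $\psi_k$ for $\Delta_N$. As in [1], its convergence is a hypothesis:

$$\tilde J_N(\psi_k)\longrightarrow \tilde J_N^*. \tag{1}$$

Let $g_N^k$ be the team strategy that executes $\psi_k$. If the learner is random, our conclusions hold for each realization satisfying (1).

**Problem 1.** Establish the conclusion of [1, Theorem 3]:

$$\lim_{k\to\infty}|J^*-J(g_N^k)|=|\tilde J^*-\tilde J_N^*|\le \epsilon_N:=2K\beta^{\tau_N}\le 2K\beta^N. \tag{2}$$

### 1.5 Main Difficulties

The equality in (2) treats the cost of a strategy in $\Delta_N$ as its cost in the real system. However, the algorithm of [1] is paused during resets, so its finite model regards them as free and instantaneous. The learner may then prefer to trigger a reset. The time $\tau_N$ cannot control this effect, because it describes only an optimal strategy of $\Delta$.

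### 1.6 Contributions

1) We prove all of (2) whenever the finite model charges strategies their real cost. Counting the reset steps always achieves this (Theorem 2).

2) We show that (2), read literally for the paused algorithm, is false, and so is Theorem 2 of [1] (Section 5). For that algorithm we prove the bounds with exponent $N$ and the original constant, for both the truncation error and the real loss (Theorems 1 and 3).

3) All these bounds come from one lemma, applied along the trajectory of the real system. We do not use the equivalence theorem or the dynamic program of [2], transfer optimal strategies to the belief space, or couple two processes. The only imported result is the Bellman equation for discounted MDPs.

The tools are not new. Lemma 1 is the filtering computation of [2]. Lemma 2 is the classical verification argument, a stopped form of the performance difference identity [11]. Charging a sequence of actions for its cost and duration is standard for temporally extended actions [12]. Our contribution is the short route to (2), its correction, and the cancellation that preserves the constant in Theorem 3.

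## 2. Preliminaries on Partial History Sharing and MDPs

**Definition 1 (Partial history sharing [1], [2]).** The information of agent $i$ is $I^i_t=(C_t,M^i_t)$, with common part $C_t=Z_{1:t-1}$ and local part $M^i_t$. The variables $Z_t$ and $M_t^i$ range over fixed finite sets. A fixed protocol selects $Z_t$ and $\mathbf M_{t+1}$ from $(\mathbf M_t,\mathbf U_t,\mathbf Y_{t+1})$.

Put $\Xi_t=(X_t,\mathbf M_t)$, and let $\pi_1$ be the law of $\Xi_1$. The noises are independent. Hence, given the whole past, $(\Xi_{t+1},Z_t)$ has a law $P(\cdot\mid\Xi_t,\mathbf U_t)$, where the kernel $P$ depends on neither time nor strategy.

We use the following facts [13, Sections 6.1–6.2]. Consider a discounted MDP with countably many states, finitely many actions, and costs $|c|\le L$. Its optimal value function $V$ and the value function $V^\psi$ of any stationary strategy $\psi$ satisfy $-K\le V\le V^\psi\le K$. Some $\psi$ has $V^\psi=V$. For each action $a$ allowed at $s$,

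$$V(s)\le c(s,a)+\beta\,\mathbb E[V(S')\mid s,a]. \tag{3}$$

Equality holds in (3) when $V$ is replaced by $V^\psi$ and $a=\psi(s)$.

## 3. Approach

Step 1 computes the next cost and observation given the common information. Step 2 sums (3) for as long as an MDP predicts them correctly.

### 3.1 Step 1: Conditioning on Common Information

Fix any strategy $g$. The *prescription* $\Gamma_t=(g_t^i(C_t,\cdot))_{i=1}^n$ is a function of $C_t$. It lies in the finite set $\mathcal G$ of tuples of maps from local information to actions, and $\mathbf U_t=\Gamma_t(\mathbf M_t)$. Conversely, any rule that chooses $\Gamma_t$ from $C_t$ defines a strategy.

Let $\Pi_t$ be the conditional law of $\Xi_t$ given $C_t$. For a belief $\pi$ and $\gamma\in\mathcal G$, define

$$\hat\ell(\pi,\gamma)=\sum_{x,\mathbf m}\pi(x,\mathbf m)\,\ell(x,\gamma(\mathbf m)),$$

$$q(\xi',z\mid\pi,\gamma)=\sum_{x,\mathbf m}\pi(x,\mathbf m)\,P(\xi',z\mid x,\mathbf m,\gamma(\mathbf m)).$$

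Under $q$, let $p(z\mid\pi,\gamma)$ be the marginal probability of $z$, and let $\phi(\pi,\gamma,z)$ be the conditional law of $\xi'$ given $z$. The latter is arbitrary when $z$ has probability zero.

**Lemma 1.** Under every strategy,

$$\mathbb E[\ell_t\mid C_t]=\hat\ell(\Pi_t,\Gamma_t),\qquad \mathbb P(Z_t=z\mid C_t)=p(z\mid\Pi_t,\Gamma_t),\qquad \Pi_{t+1}=\phi(\Pi_t,\Gamma_t,Z_t).$$

*Proof.* Given $C_t$, the prescription is fixed and $\Xi_t$ has law $\Pi_t$. This gives the first formula and shows that $(\Xi_{t+1},Z_t)$ has conditional law $q(\cdot\mid\Pi_t,\Gamma_t)$. Its marginal and its conditional give the other two. ∎

### 3.2 Step 2: One Telescoping Sum

**Definition 2 (Labelled MDP).** A labelled MDP has a countable state space, an initial state $s^*$, and an update map $F$. Each state $s$ carries a belief $B(s)$ and a nonempty set of allowed prescriptions, and $B(s^*)=\pi_1$. Playing $\gamma$ at $s$ costs $\hat\ell(B(s),\gamma)$ and leads to $F(s,\gamma,z)$, with $z$ drawn from $p(\cdot\mid B(s),\gamma)$. The MDP is *consistent* if every transition of positive probability satisfies

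$$B(F(s,\gamma,z))=\phi(B(s),\gamma,z). \tag{4}$$

We drive a labelled MDP with the real prescriptions and observations:

$$S_1=s^*,\qquad S_{t+1}=F(S_t,\Gamma_t,Z_t).$$

If the MDP is consistent and only allowed prescriptions are used, Lemma 1 and induction give $B(S_t)=\Pi_t$ for all $t$.

For a random time $\sigma\in\{1,2,\dots,\infty\}$, put $H_\sigma(g)=\mathbb E^g\sum_{t=1}^{\sigma}\beta^{t-1}\ell_t$. Summing the geometric tail gives

$$|J(g)-H_\sigma(g)|\le K\,\mathbb E^g\beta^\sigma. \tag{5}$$

**Lemma 2.** Fix a strategy $g$, a labelled MDP, and a time $\sigma$ such that $C_t$ determines whether $\sigma\ge t$. Suppose that, for all $t\le\sigma$, $B(S_t)=\Pi_t$ and $\Gamma_t$ is allowed at $S_t$. Then

$$V(s^*)\le H_\sigma(g)+\mathbb E^g[\beta^\sigma V(S_{\sigma+1})]. \tag{6}$$

If also $\Gamma_t=\psi(S_t)$ for all $t\le\sigma$, then

$$V^\psi(s^*)=H_\sigma(g)+\mathbb E^g[\beta^\sigma V^\psi(S_{\sigma+1})]. \tag{7}$$

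*Proof.* On the event $\{\sigma\ge t\}$, Lemma 1 turns (3) into

$$\mathbb E[V(S_t)-\beta V(S_{t+1})\mid C_t]\le\mathbb E[\ell_t\mid C_t].$$

Multiply by $\beta^{t-1}\mathbf 1\{\sigma\ge t\}$, take expectations, and sum over $t$. The series converge absolutely, and the left side telescopes to $V(s^*)-\mathbb E^g[\beta^\sigma V(S_{\sigma+1})]$. For $V^\psi$, every step is an equality. ∎

#### 3.2.1 The countable MDP

An *incrementally expanding representation* [1] gives a consistent labelled MDP $\Delta$ with update $\tilde f$, in which all prescriptions are allowed. Its state space is a union of finite sets $\{s^*\}=\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$ with

$$\tilde f(s,\gamma,z)\in\mathcal S_{j+1}\quad\text{for all }s\in\mathcal S_j.$$

In [1], consistency is stated along histories starting at $s^*$. This gives (4) at every state generated by a history, and only these states are retained. We do not need the further requirements of [1] that the inclusions be strict and $B$ be onto.

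Fix an optimal stationary strategy $\psi^*$ of $\Delta$, and let $g^*$ play $\Gamma_t=\psi^*(S_t)$. Apply Lemma 2 to $\Delta$ with $\sigma=\infty$. Then (6) gives $\tilde J^*\le J(g)$ for every $g$, and (7) gives $\tilde J^*=J(g^*)$. Thus

$$J^*=J(g^*)=\tilde J^*. \tag{8}$$

Let $\tau_N$ be the supremum of the times $t$ such that, under $\psi^*$, the states $S_1,\dots,S_t$ lie in $\mathcal S_N$ for every observation sequence. As in [1, Section 5], it may be infinite. Under any strategy $S_t\in\mathcal S_t$, so $\tau_N\ge N$.

#### 3.2.2 The finite MDP

An *exit* is a transition from $\mathcal S_N$ to a state $e\in\mathcal S_{N+1}\setminus\mathcal S_N$. We write the reset assumption of [1] as follows.

**(R)** For each such $e$, the agents know a state $d(e)\in\mathcal S_N$ and a list of $r(e)\ge0$ prescriptions that takes the belief $B(e)$ to $B(d(e))$ with probability one.

Algorithm 1 of [1] uses one target, $d(e)=d^*$. The finite MDP $\Delta_N$ agrees with $\Delta$ on $\mathcal S_N$ except at exits, which can be treated in two ways.

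* **Paused truncation**, as in [1]. An exit to $e$ goes directly to $d(e)$.
* **Counted truncation.** An exit to $e$ goes through additional states $(e,z_{1:j})$, $0\le j<r(e)$, which record the observations made during the reset. At such a state only the next reset prescription is allowed, and the label is obtained from $B(e)$ by the $j$ corresponding applications of $\phi$. After $r(e)$ steps the state is $d(e)$.

The two coincide when resets take no time. In both, a stationary strategy is just a map $\psi:\mathcal S_N\to\mathcal G$. The team strategy $g^\psi$ follows $\psi$, performs the reset after each exit, and resumes from $d(e)$. In particular, $g_N^k=g^{\psi_k}$. We write $V_N$ and $V_N^\psi$ for the value functions of $\Delta_N$, so that $\tilde J_N^*=V_N(s^*)$ and $\tilde J_N(\psi)=V_N^\psi(s^*)$.

Before the first exit, the driven states of $\Delta_N$ and $\Delta$ are equal. Lemma 2 therefore applies to either truncation up to that point.

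**Theorem 1.** For either truncation,

$$-2K\beta^N\le \tilde J_N^*-J^*\le 2K\beta^{\tau_N}.$$

*Proof.* Use (6) with $g=g^*$ and $\sigma=\tau_N$, followed by (5) and (8):

$$\tilde J_N^*\le H_{\tau_N}(g^*)+K\beta^{\tau_N}\le J^*+2K\beta^{\tau_N}.$$

Next let $\psi$ be optimal for $\Delta_N$. Use (7) with $g=g^\psi$ and $\sigma=N$, followed by (5):

$$\tilde J_N^*\ge H_N(g^\psi)-K\beta^N\ge J^*-2K\beta^N.\qquad∎$$

**Remark 1.** This proof does not depend on where exits are sent or on what the agents do afterwards. It thus covers the arbitrary remappings allowed in [1], and proves Corollary 1 there. For a random target, the terminal value in (6) and (7) is replaced by its average.

#### 3.2.3 The learned strategy

**Theorem 2 (Main theorem).** Assume (1). For either truncation, (2) holds provided that

$$J(g^\psi)=\tilde J_N(\psi)\quad\text{for every }\psi:\mathcal S_N\to\mathcal G. \tag{9}$$

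The counted truncation always satisfies (9).

*Proof.* By (9), (1) and the upper bound of Theorem 1,

$$J^*\le J(g_N^k)=\tilde J_N(\psi_k)\longrightarrow\tilde J_N^*\le J^*+\epsilon_N.$$

Since $J^*=\tilde J^*$, this is (2).

The counted truncation is consistent. Indeed, (4) holds on arrival at $d(e)$ from an exit or a reset by (R), at the other reset steps by the choice of labels, and elsewhere because $\Delta$ is consistent. So (7) applies to $g^\psi$ with $\sigma=\infty$, and gives (9). ∎

Without (9), passing from the real system to $\Delta_N$ and back would ordinarily double the constant. With one reset target, its value cancels and no factor is lost.

**Theorem 3 (The published algorithm).** Assume (1) for the paused truncation with target $d^*$. Whatever the duration and cost of the reset, for all sufficiently large $k$,

$$0\le J(g_N^k)-J^*\le 2K\beta^N.$$

*Proof.* Put $v=V_N(d^*)$, so that $K\pm v\ge0$. Let $\sigma$ be the time of the step that makes the first exit, or $\infty$ if there is none. Then $\sigma\ge N$, and $C_t$ determines whether $\sigma\ge t$. If $\sigma$ is finite, $\Delta_N$ is in state $d^*$ at time $\sigma+1$.

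Apply (6) to $g^*$ and (7) to $g^\psi$. With (5) and $V_N^\psi(d^*)\ge v$, they give

$$\tilde J_N^*-J^*\le (K+v)\,\mathbb E^{g^*}\beta^\sigma\le(K+v)\beta^N,$$

$$J(g^\psi)-\tilde J_N(\psi)\le(K-v)\,\mathbb E^{g^\psi}\beta^\sigma\le(K-v)\beta^N.$$

Adding these yields

$$J(g^\psi)-J^*\le \tilde J_N(\psi)-\tilde J_N^*+2K\beta^N.$$

There are finitely many maps $\psi$, so (1) forces $\tilde J_N(\psi_k)=\tilde J_N^*$ for all large $k$. ∎

Algorithm 1 of [1] chooses $N$ with $2K\beta^N\le\epsilon$. By Theorem 3 it learns an $\epsilon$-optimal strategy with exactly this choice.

## 4. Decentralized Implementation

Counting the reset changes one instruction in the algorithm of [1]: the learner keeps updating during a reset. The additional states are functions of common information, so every agent can track them without communication. The labels $B$ appear only in the analysis, and the agents need no further knowledge of the model.

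The set of candidate strategies is unchanged. If $Z_t$ takes values in $\mathcal Z$, the number of additional states is $\sum_e\sum_{j<r(e)}|\mathcal Z|^j$. For $N\ge2$, the broadcast channel of [1, Section 5] has two exit states, a two-step reset and four observations, so ten additional states suffice.

## 5. Example: A Reset That Hides a Cost

We show that (2) can fail for the paused truncation, for every $N\ge1$ and every $\beta\in(0,1)$.

### 5.1 Problem Formulation

One agent operates a machine, and any other agents are passive. Nobody receives information, so a prescription is simply an action. The wear of the machine is $X_t\in\{0,\dots,N\}$, with $X_1=0$. Action $0$ services the machine and sends $x$ to $0$. Action $1$ runs it and sends $x$ to $\min(x+1,N)$. The only nonzero costs are

$$\ell(N-1,1)=-\beta/2,\qquad \ell(N,0)=\ell(N,1)=1.$$

Take $\mathcal S_j=\{0,\dots,j-1\}$, $\tilde f(s,0)=0$ and $\tilde f(s,1)=s+1$, and let $B(s)$ be the point mass at $\min(s,N)$. This meets every requirement on a representation in [1]. Action $0$ is a one-step reset to $d^*=0$.

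### 5.2 The Learned Strategy

Each gain of $\beta/2$ is followed one step later by a cost of $1$, and the pair has positive discounted cost. Hence $J^*=0$, and always servicing is optimal. That strategy never leaves state $0$, so $\tau_N=\infty$ and $\epsilon_N=0$.

In the paused truncation, $\psi\equiv1$ collects the gain every $N$ steps and never pays for it. Every other stationary strategy returns to $0$ before collecting the gain, and has cost $0$. Thus (1) forces $\psi_k\equiv1$ for all large $k$. In the real system this strategy has a cycle of length $N+1$, and its first cycle costs $-\beta^N/2+\beta^N$. The three quantities in (2) are therefore

$$\lim_{k\to\infty}|J^*-J(g_N^k)|=\frac{\beta^N}{2(1-\beta^{N+1})},\qquad |\tilde J^*-\tilde J_N^*|=\frac{\beta^N}{2(1-\beta^N)},\qquad \epsilon_N=0.$$

The first two differ, and both exceed the third. Deleting the reset steps from the definition of $J(g_N^k)$ would restore the equality but not the inequality. The example also shows that the order $\beta^N$ in Theorem 3 cannot be improved uniformly over systems.

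In the counted truncation, $\psi\equiv1$ is charged its positive real cost. The learner rejects it and attains $J^*$, as Theorem 2 predicts.

## 6. Conclusion

The error bound for learning with partial history sharing follows from Bayes' rule and a stopped sum of Bellman inequalities. When reset steps are counted, this proves the full statement of [1], including its equality and its exponent $\tau_N$. When they are skipped, those two claims can fail, but the $\epsilon$-optimality guarantee holds with its original constant.
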